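\documentclass[11pt]{article}\textwidth 6.5in\textheight 9in
\usepackage{amssymb,amsmath}\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand\prf{\paragraph{Proof.}}
\newcommand\qed{\hfill$\square$\medskip}
\newcommand\K{\mathbf{K}}\newcommand\rK{\mathbf{rK}}\newcommand\pK{\mathbf{pK}}
\newcommand\PP{\mathbf{P}}\newcommand\NP{\mathbf{NP}}\newcommand\EXP{\mathbf{EXP}}
\newcommand\EL{\mathbf{EL}}\newcommand\E{\mathbb{E}}\newcommand\N{\mathbb{N}}
\newcommand\BT{\Sigma}\newcommand\OO{\mathcal{O}}
\newcommand\Hard{\textbf{Hard}}\newcommand\Crypto{\textbf{Crypto}}

\begin{document}
\title{Tight Limits on the Resource Bounded EL Theorem\\ Relative to Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
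The Resource Bounded EL Theorem says that a polynomial time set of density $\delta$ has a member of polynomial time Kolmogorov complexity at most $\log(1/\delta)+O(\log n)$. It assumes hardness against circuits with $\Sigma_2^p$ gates. We determine what a relativizing proof can obtain from the standard assumption of hardness against ordinary circuits. For every nondecreasing $s$ with $\omega(\log n)\le s(n)\le n-2\log n$, there is an oracle under which the standard assumption holds, yet a polynomial time set of density $\Theta(2^{-s(n)})$ has only members of complexity $n-O(\log n)$. This remains so when the decoder has public random bits. As the oracle varies, the best coefficient of $\log(1/\delta)$ takes exactly the values in $\{0\}\cup[1,\infty]$. We also give an oracle under which the coding theorem fails for randomized polynomial time decoders, and one under which the EL Theorem holds although $\EXP=\NP$.
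\end{abstract}

\section{Introduction}

The EL Theorem of Epstein and Levin says that a finite set of large algorithmic probability has a simple member, unless the set has high mutual information with the halting sequence. Epstein \cite{Eps22} derived a time bounded version from a theorem of Antunes and Fortnow \cite{AF09}. Below, $\delta_n$ is the fraction of $n$-bit strings that belong to $D$, and $\K^p$ is Kolmogorov complexity with time bound $p$.\medskip

\noindent\textbf{Theorem. (Resource Bounded EL, \cite{Eps22})} \textit{Under \Crypto, every $D\in\PP$ has a polynomial $p$ with $\min_{x\in D_n}\K^p(x)\le\log(1/\delta_n)+O(\log n)$.}\medskip

\Crypto\ asks for a language in $\mathbf{DTIME}(2^{O(n)})$ that is exponentially hard for circuits with $\Sigma_2^p$ gates. The hitting sets of Artemenko, Impagliazzo, Kabanets and Shaltiel \cite{AIKS16} give the same conclusion from hardness against nondeterministic circuits. The usual hypothesis of derandomization, which we call \Hard, asks only for hardness against ordinary circuits \cite{IW97}. It suffices when $\delta_n\ge n^{-O(1)}$.

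The theorem could be improved by replacing \Crypto\ with \Hard, or by lowering the coefficient of $\log(1/\delta_n)$. Epstein also asks whether there are versions for decoders that use random bits or exponential time. The randomized complexities $\rK^t$ and $\pK^t$, for private and public coins, are natural candidates, because $\pK^t$ has an unconditional coding theorem \cite{LOZ22}.

The proofs of the bounds above all relativize. We show how far proofs of that kind can go. Call $s:\N\to\N$ \textit{admissible} if it is nondecreasing, $s(n)/\log n\to\infty$, and $s(n)\le n-2\log n$ for large $n$. Let $\nu(\sigma)=\max\{n:s(n)\le\sigma\}$ be its inverse.\medskip

\noindent\textbf{Theorem. (Sets without Simple Members)} \textit{For every admissible $s$ there is an oracle relative to which the following hold.}
\begin{enumerate}
\item \textit{\Hard\ is true.}
\item \textit{Some $L\in\PP$ has density $\Theta(2^{-s(n)})$, and for all large $n$, all $x\in L_n$ and all $t\le 2^{s(n)-2}$,}
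$$\pK^t(x)\ge n-\log t-O(\log n).$$
\item \textit{Every $D\in\PP$ has a polynomial $p$ with $\min_{x\in D_n}\K^p(x)\le\nu\big(\log(1/\delta_n)+O(\log n)\big)+O(\log n)$.}
\end{enumerate}

So once the density falls below every inverse polynomial, \Hard\ and random bits together may give no more than a logarithmic saving over printing the member. Items 2 and 3 match, since $\nu(s(n))\ge n$ and item 3 bounds every set by the same function $\nu$. Thus the exact price of density can be prescribed anywhere from nearly linear to subexponential. Taking $s(n)=\lfloor\epsilon n\rfloor$ gives a lower bound for exponential time decoders.

Let $\kappa$ be the infimum of the coefficients of $\log(1/\delta_n)$ for which the Resource Bounded EL Theorem is true. \Crypto\ implies $\kappa\le1$.\medskip

\noindent\textbf{Theorem. (Coefficients)} \textit{With or without an oracle, $\kappa\in\{0\}\cup[1,\infty]$. Each of these values occurs relative to an oracle under which \Hard\ is true.}

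\subsection{The Coding Theorem and the Role of Crypto}

The same framework gives two more oracles. The optimal coding theorem says that a string sampled in polynomial time with probability $\delta$ has complexity at most $\log(1/\delta)+O(\log n)$. It holds for $\K^p$ under \Crypto\ \cite{AF09} and for $\pK^p$ outright \cite{LOZ22}. Whether it holds for $\rK^p$ is an open problem discussed in \cite{HLN24}. No relativizing proof can establish it, even from \Hard.\medskip

\noindent\textbf{Theorem. (Failure of Coding)} \textit{For every admissible $s$ there is an oracle under which \Hard\ is true, and strings $u_n\in\{0,1\}^n$ are sampled in polynomial time with probability $\Omega(2^{-s(n)})$, but $\rK^p(u_n)\ge n-O(\log n)$ for every polynomial $p$.}\medskip

In the other direction, \cite{AIKS16} shows that hitting sets for very sparse tests imply hardness against circuits with few nondeterministic bits. No relativizing proof can extend that converse to unrestricted nondeterminism.\medskip

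\noindent\textbf{Theorem. (EL without Crypto)} \textit{There is an oracle under which $\EXP=\NP$, so that \Crypto\ is false, and the conclusion of the Resource Bounded EL Theorem is true.}\medskip

The closest earlier lower bound we know is due to Buhrman, Lee and van Melkebeek \cite{BLM05}. They construct oracle sets whose members have $\rK^t$ complexity at least $\log(1/\delta)-\log t-O(1)$. That is consistent with the EL Theorem, whereas our bound has $n$ in place of $\log(1/\delta)$. Applebaum, Artemenko, Shaltiel and Yang \cite{AASY16} rule out black-box constructions of pseudorandom generators with negligible error from worst-case hardness. Their barrier concerns two-sided error, and it applies even to assumptions from which the hitting sets of \cite{AIKS16} do follow. For dense sets, \cite{GIPS21} proves query lower bounds against algorithms that output one fixed member with probability $2/3$.

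We use several known devices. Queries of short computations are frozen, as in the oracles of Wilson \cite{Wil85} and of Ren and Santhanam \cite{RS22}. Likely queries are found by sampling, as in \cite{IR89}. Nonuniformity is handled by asking an adversary to succeed many times, as in \cite{IK10,CGLQ20}. An upper tail is bounded by high moments, as in \cite{JOR04}. The gap below 1 adapts the exponential amplification of Paturi and Pudl\'ak \cite{PP10}, and the last oracle hides answers behind witnesses in the manner of Heller \cite{Hel86}.

\subsection{Future Work}

Apart from the gap in the values of $\kappa$, our results concern oracles. They do not refute any unrelativized statement. For sets in $\PP$ of inverse polynomial density, arithmetization gives members of small $\rK^p$ complexity at infinitely many lengths, with no assumption \cite{LOS21,CLORS23}. Can such methods reach density $n^{-\omega(1)}$, or do our lower bounds extend to algebraic oracles? Also, if \Hard\ is dropped, is there an oracle with a polynomial time set of constant density whose members have $\pK^p$ complexity $\Omega(n)$ at all large lengths?

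\section{Conventions}

We write $\BT=\{0,1\}$, $\|x\|$ for the length of $x$, and $D_n=D\cap\BT^n$. Logarithms are to base 2. Bounds on $\min_{x\in D_n}$ are asserted for large $n$ with $D_n\neq\emptyset$. All machines, circuits and classes have access to the oracle $\OO$ under discussion.

Fix an efficient universal machine $U$ with a program tape and a one-way tape of random bits. In $t$ steps it makes at most $t$ queries, each of length at most $t$.
\begin{itemize}
\item $\K^t(x)$ is the least length of a program that prints $x$ within $t$ steps and reads no random bits.
\item $\rK^t(x)$ is the least length of a program that prints $x$ within $t$ steps with probability at least $2/3$.
\item $\pK^t(x)$ is the least $\ell$ such that, for at least $2/3$ of the random tapes, some program of length at most $\ell$ prints $x$ within $t$ steps \cite{GKLO22}.
\end{itemize}
Thus $\pK^t\le\rK^t\le\K^t$. A time bound that is a function is evaluated at $\|x\|$. Using prefix-free programs would change only the $O(\log n)$ terms. The statement in \cite{Eps22} allows a length-preserving polynomial time sampler $A$. That case follows by finding a simple member of $A^{-1}(D)$ and applying $A$, so we omit samplers.

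A \textit{test of size $T$} is an oracle circuit with $T$ input variables, not all of which need be used, and at most $T$ gates and $T$ wires. For large $T$ there are at most $2^{T^2}$ such tests.

\begin{asm}
\Hard\ states that some language in $\mathbf{DTIME}(2^{O(k)})$ needs circuits of size $2^{\Omega(k)}$ at all large lengths $k$.
\end{asm}

\begin{thr}[\cite{IW97,KvM02}]
\label{thr:iw}
Relative to any oracle, \Hard\ implies that there is a generator with seed length $O(\log T)$, computable in time polynomial in $T$, that approximates the acceptance probability of every test of size $T$ to within $1/T$.
\end{thr}

Run a randomized program on all outputs of this generator and take its most frequent output. This shows that, under \Hard, every polynomial $p$ has a polynomial $p'$ with
\begin{equation}
\label{eq:derand}
\K^{p'}(x)\le\rK^p(x)+O(\log\|x\|).
\end{equation}

\section{Keyed Oracles}

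This section proves the upper bounds for all three constructions. An oracle consists of a function $R:\BT^*\to\BT$, a language $L$, and \textit{labels} $u_n\in\BT^n$. It answers three kinds of queries:
\begin{enumerate}
\item What is the bit $R(v)$ at the address $v$?
\item Is $z\in L$?
\item Is $z\in L$, with the $i$th bit of $u_{\|z\|}$ equal to 1?
\end{enumerate}
The last two are called queries \textit{at} $z$. Queries are coded as strings at least as long as $v$ or $z$. Except in Section \ref{sec:coding}, all labels are zero and the third kind can be ignored.

\begin{dff}
Let $s,b:\N\to\N$ be nondecreasing, with $s$ unbounded and $b(n)\le n$. Fix the labels. Choose independently a uniformly random $R$, sequences of coins $\rho_1,\rho_2,\dots$, and a set $S$ that contains each nonempty $z$ independently with probability $2^{-s(\|z\|)}$.

An \emph{$(s,b)$-construction} defines $L$ in stages $n=1,2,\dots$ Stage $n$ is given the labels, $S_1,\dots,S_n$, $\rho_1,\dots,\rho_n$, and the bits of $R$ read by earlier stages. It adaptively reads at most $2^{b(n)}$ more bits of $R$, at addresses of length at most $2^{s(n)}$. It then outputs a set $L_n\subseteq S_n$.
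\end{dff}

The members of $S$ act as keys. The set $L_n$ may hold information about $R$, but that information is visible only at keys. As before, $\nu(\sigma)=\max\{n:s(n)\le\sigma\}$, or 0 if there is no such $n$. Define $G_T(y)\in\BT^T$ to be the string whose $i$th bit is $R(0^{T^2}1^i0y)$.

\begin{lmm}
\label{lmm:hit}
In any $(s,b)$-construction, with probability one, the following holds for all large $T$ and all integers $1\le\sigma\le T$. Let $m=\min\{T,\nu(\sigma+\log T+3)\}$. Every test of size $T$ that accepts at least a $2^{-\sigma}$ fraction of its inputs accepts $G_T(y)$ for some $y$ of length
$$\ell=\max\{\sigma,b(m)\}+\lceil4\log T\rceil.$$
For $\sigma=1$ the same holds with $\ell=1+\lceil4\log T\rceil$.
\end{lmm}

\prf Fix a large $T$ and $\sigma$. Condition on $S_1,\dots,S_m$, on $\rho_1,\dots,\rho_m$, on the bits of $R$ read by the first $m$ stages, and on the bits of $R$ at addresses of length at most $T$. This fixes $L_1,\dots,L_m$. The rest of $S$ and the remaining bits of $R$ are still independent, with their original distributions.

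Call $z$ \textit{deep} if $m<\|z\|\le T$. A deep string lies in $S$ with probability at most $\eta=2^{-\sigma-3}/T$. The only answers to a test that are not yet fixed are those at deep strings.

A \textit{table} $H$ assigns ``yes'' or ``no'' to some deep strings. Let $C^H$ be the test $C$ run with deep membership decided by $H$, and with ``no'' for deep strings outside $H$. An input $x$ is \textit{bad} for $(C,H)$ if $C^H(x)$ makes a query at a deep string that is in $S$ but outside $H$. If $H$ agrees with $L$ and $x$ is not bad, then $C^H(x)$ is the true output of $C$, because $L\subseteq S$.\medskip

\noindent\textit{Small tables suffice.} Let $h=2T^2$. We claim that, except with probability $2^{-T^2}$ over $S$, every test $C$ and every $M\subseteq S$ have a table with fewer than $h$ entries that agrees with $M$ and has at most a $2^{-\sigma-1}$ fraction of bad inputs.

Fix $C$ and run the following experiment for $h$ rounds, starting from the empty table. Choose uniformly an input $x$, an index $i\le T$, and an answer $e$. If gate $i$ of $C^H(x)$ makes a query at a deep string $z$ outside $H$, add the entry $(z,e)$ to $H$. Otherwise abort. The experiment \textit{succeeds} if it completes all rounds and all $h$ strings lie in $S$. These strings are distinct and are chosen without looking at the deep part of $S$. So the probability of success, over $S$ and the experiment, is at most $\eta^h$.

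Now suppose the claim fails for $S$, $C$ and some $M$. While $H$ agrees with $M$, the next round adds a member of $S$ with its correct answer for $M$ with probability at least $2^{-\sigma-1}\cdot\frac1T\cdot\frac12=2\eta$. So for this $S$ the experiment succeeds with probability at least $(2\eta)^h$. By Markov's inequality such sets $S$ have probability at most $2^{-h}$. A union bound over $C$ proves the claim.\medskip

\noindent\textit{Unread seeds hit every dense set.} Condition on $S$ as well. For each test $C$ and table $H$ with fewer than $h$ entries, let $A(C,H)$ be the set of inputs that $C^H$ accepts and that are not bad. These sets are now fixed, and there are at most $2^{T^2}2^{(T+2)h}\le2^{3T^3}$ of them.

Call a seed $y\in\BT^\ell$ \textit{fresh} if no bit of $G_T(y)$ has been conditioned on. The first $m$ stages read at most $T2^{b(m)}\le2^{\ell-1}$ bits of $R$, and each bit spoils at most one seed. If $\sigma=1$, these stages read only addresses of length at most $16T\le T^2$, so every seed is fresh. In both cases of the lemma, the number of fresh seeds is at least $2^{\ell-1}\ge2^{\sigma+1}\cdot4T^3$.

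The values of $G_T$ on fresh seeds are independent and uniform. They all miss a given set of density at least $2^{-\sigma-1}$ with probability at most $e^{-4T^3}$. So except with probability $2^{-T^3}$, they hit every $A(C,H)$ of that density.

Let $C$ accept at least a $2^{-\sigma}$ fraction of its inputs, and take the table $H$ that the claim gives for $M=L$. Then $A(C,H)$ has density at least $2^{-\sigma-1}$, and $C$ accepts all of its members. Hence $C$ accepts some $G_T(y)$. The failure probabilities are summable over $T$ and $\sigma\le T$, so the Borel--Cantelli lemma completes the proof.\qed

\begin{cor}
\label{cor:upper}
In any $(s,b)$-construction, with probability one, \Hard\ is true and every $D\in\PP$ has a polynomial $p$ with
$$\min_{x\in D_n}\K^p(x)\le\max\Big\{\log(1/\delta_n),\ b\big(\nu(\log(1/\delta_n)+O(\log n))\big)\Big\}+O(\log n).$$
\end{cor}

\prf For large $k$ let $T=\lfloor2^{k/4-1}\rfloor$ and $\ell=1+\lceil4\log T\rceil\le k-3$. Let $F_k$ be the set of $k$-bit strings that are not a prefix of $G_T(y)$ for any $y\in\BT^\ell$. Membership in $F_k$ is decidable in time $2^{O(k)}$, and $F_k$ has density at least $7/8$. A circuit of size $T$ for $F_k$ would contradict Lemma \ref{lmm:hit} with $\sigma=1$. This proves \Hard.

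If $D\in\PP$, then $D_n$ is decided by a test of size $T=n^{O(1)}$ that reads its first $n$ inputs. Apply the lemma with $\sigma=\max\{1,\lceil\log(1/\delta_n)\rceil\}$. The $n$-bit prefix of some $G_T(y)$ lies in $D_n$. Since $\|y\|=O(T)$, it can be printed in polynomial time from $y$, $n$ and $T$.\qed

\section{Sets without Simple Members}

We now remove from $S$ every string that a fast randomized program is likely to produce. The difficulty is that the programs can query the set being built. Some of their runs will find a key, and those runs are far more likely than the probability $2^{-n}$ that we need to control. We therefore run the programs against imaginary keys, and then prove that the real keys behave in the same way.

\begin{thr}
\label{thr:main}
For every admissible $s$ there is an oracle relative to which the following hold.
\begin{enumerate}
\item \Hard\ is true.
\item There is $L\in\PP$ such that, for all large $n$, the density of $L_n$ lies between $2^{-s(n)-2}$ and $2^{-s(n)+1}$, and all $x\in L_n$ and $1\le t\le2^{s(n)-2}$ satisfy
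$$\pK^t(x)\ge n-\log t-6\log n-O(1).$$
\item Every $D\in\PP$ has a polynomial $p$ with $\min_{x\in D_n}\K^p(x)\le\nu\big(\log(1/\delta_n)+O(\log n)\big)+O(\log n)$.
\end{enumerate}
\end{thr}

\prf For small $n$, stage $n$ sets $L_n=B_n=\emptyset$. For large $n$, put $\delta=2^{-s(n)}$ and call a string \textit{long} if its length is at least $n$. Let $t$ range over the powers of two up to $2^{s(n)-2}$. There are at most $n$ of them, and rounding $t$ up to one of them costs one bit in item 2.

The sampler $A_t$ chooses a length uniformly from $\{0,\dots,n\}$, a uniform program of that length, and $t$ random bits. It runs $U$ on these for $t$ steps. If the output is an $n$-bit string $x$, it makes a final query at $x$. Thus $A_t$ makes at most $2t$ queries, and $2t\delta\le1/2$. If $x\in\BT^n$ has $\pK^t(x)\le n$, then
\begin{equation}
\label{eq:sampler}
\Pr[A_t\textrm{ makes a query at }x]\ge\frac{2}{3(n+1)}\,2^{-\pK^t(x)}.
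\end{equation}

\noindent\textit{Construction of stage $n$.} A \textit{trial} is a run of $A_t$ in which queries to $R$ and to $L_1,\dots,L_{n-1}$ are answered truthfully. Each long string is declared a member, when first queried, with probability $\delta$ and independently of everything else.

Using the coins $\rho_n$, perform $J_t=\lceil2^n/(n^2t)\rceil$ independent trials for each $t$. Let $B_n$ be the set of all long strings queried in them, and put
$$L_n=S_n\setminus(B_1\cup\dots\cup B_n).$$
\textit{End of construction.}\medskip

Admissibility gives $2^n/(n^2t)\ge4$, so $J_t\le2^{n+1}/(n^2t)$. The trials therefore make at most $2^{n+2}/n\le2^{n-2}$ queries in total. This is an $(s,b)$-construction with $b(n)=n$. Since $\nu(\sigma)\ge\lfloor\sigma\rfloor$ for large $\sigma$, Corollary \ref{cor:upper} gives items 1 and 3.

The set $B_1\cup\dots\cup B_n$ has at most $2^{n-1}$ elements and is independent of $S_n$. Given this set, $|L_n|$ is binomial with mean between $2^{n-1}\delta\ge n^2/2$ and $2^n\delta$. The Chernoff bound and the Borel--Cantelli lemma give the stated density. It remains to bound the complexity. Fix $n$ and $t$.\medskip

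\noindent\textit{Likely queries are removed.} Condition on $R$, $S_1,\dots,S_{n-1}$ and $\rho_1,\dots,\rho_{n-1}$. For long $z$, let $w(z)$ be the probability that a trial makes a query at $z$. Put $\tau=3n^3t2^{-n}$. At most $2t/\tau\le2^n$ strings have $w(z)\ge\tau$, and each escapes $B_n$ with probability at most $e^{-J_t\tau}\le e^{-3n}$. So except with probability $2^ne^{-3n}$,
\begin{equation}
\label{eq:light}
w(z)<\tau\quad\textrm{for every long }z\notin B_n.
\end{equation}
Condition on a value of $\rho_n$ for which this holds. The long strings still belong to $S$ independently, each with probability at most $\delta$. Whatever the later stages do, the long members of $L$ lie in $S\setminus B_n$.

A \textit{path} $\gamma$ is a choice of the coins of $A_t$, together with a membership answer for each long string queried in the resulting run. Let $P(\gamma)$ be the probability of the coins. Let $Y(\gamma)$ and $N(\gamma)$ be the sets of long strings answered yes and no. Since $(1-\delta)^{2t}\ge1/2$, a trial follows $\gamma$ with probability at least $P(\gamma)\delta^{|Y(\gamma)|}/2$.\medskip

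\noindent\textit{Paths that find many keys are rare.} Let $X$ be the sum of $P(\gamma)$ over the paths with $|Y(\gamma)|\ge2n$ and $Y(\gamma)\subseteq S$. Then
$$\E X\le2\Pr[\textrm{a trial declares at least $2n$ members}]\le2\binom{2t}{2n}\delta^{2n}\le2\cdot4^{-n}.$$
Hence $X\le2^{-n}$, except with probability $2^{1-n}$.\medskip

\noindent\textit{The other paths do not concentrate.} Fix $x\in\BT^n\setminus B_n$. Let $\Gamma$ be the set of paths that make a query at $x$ and satisfy $|Y(\gamma)|<2n$ and $Y(\gamma)\cap B_n=\emptyset$. Call paths \textit{compatible} if no string is answered yes in one and no in another. Define
$$V_x=\sum_{\substack{\gamma_1,\dots,\gamma_n\in\Gamma\\ \textrm{compatible}}}P(\gamma_1)\cdots P(\gamma_n)\,\big[\,Y(\gamma_1)\cup\dots\cup Y(\gamma_n)\subseteq S\,\big],$$
where $[\cdot]$ is the indicator. Paths that agree with the real $L$ are compatible, and their yes answers lie in $S$. So the probability that $A_t$, run with the real oracle, follows a path in $\Gamma$ is at most $V_x^{1/n}$.

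The indicator has expectation at most $\delta^{|Y(\gamma_1)\cup\dots\cup Y(\gamma_n)|}$. We sum out one path at a time, starting with the last. Fix $\gamma_1,\dots,\gamma_{i-1}$ and let $W$ be the union of their yes sets. Then $W\cup\{x\}$ has at most $2n^2$ elements and is disjoint from $B_n$. The sum over $\gamma_i$ contributes a factor of at most
\begin{equation}
\label{eq:step}
\sum_{\gamma\in\Gamma,\ N(\gamma)\cap W=\emptyset}P(\gamma)\,\delta^{|Y(\gamma)\setminus W|}.
\end{equation}
Consider a modified trial that always answers yes on $W$. It follows each path in this sum with probability at least half of the corresponding term. So (\ref{eq:step}) is at most twice the probability that the modified trial makes a query at $x$.

The modified trial and the ordinary trial coincide until they first make a query at a string of $W\cup\{x\}$. By (\ref{eq:light}), they make such a query with probability at most $2n^2\tau$. Thus (\ref{eq:step}) is at most $4n^2\tau$, and
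$$\E V_x\le(4n^2\tau)^n.$$
By Markov's inequality and a union bound, except with probability $2^{-n}$ we have $V_x^{1/n}\le16n^2\tau$ for every $x\in\BT^n\setminus B_n$.\medskip

\noindent\textit{Conclusion.} The failure probabilities are summable over $n$ and $t$. So with probability one, for all large $n$, all $t$ and all $x\in L_n$, the real run of $A_t$ makes a query at $x$ with probability at most
$$X+V_x^{1/n}\le2^{-n}+16n^2\tau\le49\,n^5t\,2^{-n}.$$
Comparing this with (\ref{eq:sampler}) gives item 2.\qed

\begin{rmk}
The term $\log t$ is optimal. A program can store all but $\log t-O(\log n)$ bits of a member and search over the rest. The condition $s(n)/\log n\to\infty$ cannot be relaxed to $s(n)=O(\log n)$, because Theorem \ref{thr:iw} then gives members of complexity $O(\log n)$.
\end{rmk}

Epstein also asks about short randomized programs that are likely to print some member, which need not be the same on every run. The oracle rules these out too.

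\begin{cor}
Relative to the oracle of Theorem \ref{thr:main}, for each polynomial $p$, a randomized program that prints a member of $L_n$ within $p(n)$ steps with probability at least $1/2$ has length at least $n-O(\log n)$.
\end{cor}

\prf Let $\pi$ be such a program, with $\|\pi\|\le n$. The random tapes on which it succeeds are recognized by a test of polynomial size. By Theorem \ref{thr:iw}, one of them is generated from a seed of length $O(\log n)$. So some $x\in L_n$ has $\K^{p'}(x)\le\|\pi\|+O(\log n)$, for a polynomial $p'$ that depends only on $p$. Since $p'(n)\le2^{s(n)-2}$ for large $n$, item 2 applies.\qed

\section{The Coefficient of the EL Theorem}

\begin{dff}
For real $c\ge0$, $\EL(c)$ states that every $D\in\PP$ has a polynomial $p$ with $\min_{x\in D_n}\K^p(x)\le c\log(1/\delta_n)+O(\log n)$. Let $\kappa$ be the infimum of the $c$ for which $\EL(c)$ holds, with $\kappa=\infty$ if there is none.
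\end{dff}

\begin{lmm}
\label{lmm:compose}
Relative to any oracle, $\EL(c)$ and $\EL(c')$ together imply $\EL(cc')$.
\end{lmm}

\prf Let $D\in\PP$, and let $p$ be the polynomial given by $\EL(c)$. The number $N=(n+\ell)^2+\ell$ determines $n$ and $\ell$. Define $D'\in\PP$ as follows. A string of length $N$ belongs to $D'$ if its first $\ell$ bits form a deterministic program that prints a member of $D_n$ within $p(n)$ steps. At lengths not of this form, $D'$ is empty.

Take $\ell=\min_{x\in D_n}\K^p(x)\le c\log(1/\delta_n)+O(\log n)$. Then $N=O(n^2)$, and $D'_N$ has density at least $2^{-\ell}$. By $\EL(c')$, some $w\in D'_N$ has a polynomial time program of length $c'\ell+O(\log n)$. A member of $D_n$ can be computed from $w$ in polynomial time.\qed

\begin{thr}
Relative to every oracle, including the empty one, $\kappa\in\{0\}\cup[1,\infty]$. Every value in this set occurs relative to an oracle under which \Hard\ is true. For the values in $[1,\infty]$, the oracle can be chosen so that $\kappa$ is unchanged when $\K$ is replaced by $\rK$ or $\pK$.
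\end{thr}

\prf If $\EL(c)$ holds for some $c<1$, Lemma \ref{lmm:compose} gives $\EL(c^j)$ for every $j$. Hence $\kappa=0$.

Relative to a $\mathbf{PSPACE}$-complete oracle, the first member of $D_n$ can be found in polynomial time, so $\kappa=0$. \Hard\ is true there, because the first truth table with no oracle circuit of size $2^{k/2}$ can be found in time $2^{O(k)}$.

For the other values apply Theorem \ref{thr:main}, where for large $n$
$$s(n)=\begin{cases}\lfloor n-2\log n\rfloor&\textrm{if }c=1,\\ \lfloor n/c\rfloor&\textrm{if }1<c<\infty,\\ \lfloor\sqrt n\rfloor&\textrm{if }c=\infty.\end{cases}$$
For finite $c$ we have $\nu(\sigma)\le c\sigma+O(\log\sigma)$, so item 3 gives $\EL(c)$. In all cases $n/s(n)\to c$. So item 2 refutes every smaller coefficient, even for $\pK$.\qed

\section{The Coding Theorem}
\label{sec:coding}

\begin{thr}
For every admissible $s$ there is an oracle under which \Hard\ is true and the following holds. A polynomial time sampler, on input $1^n$, outputs a string $u_n\in\BT^n$ with probability at least $2^{-s(n)-2}$ for all large $n$. For some polynomial $q$ and every polynomial $p$,
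$$\pK^q(u_n)\le s(n)+O(\log n)\qquad\textrm{and}\qquad\rK^p(u_n)\ge n-O(\log n).$$
\end{thr}

\prf Choose the labels $u_n$ uniformly and independently. For small $n$ put $L_n=B_n=\emptyset$. For large $n$, stage $n$ considers each power of two $t\le2^{s(n)}$ and each program of length at most $n-\log t-3\log n$. It runs the program for $t$ steps, stopping if it reads a random bit. Queries at strings of length at least $n$ are answered no, and all other queries are answered truthfully. Let $B_n$ be the set of strings of length at least $n$ that are queried, and let $X_n$ be the set of outputs. Put $L_n=S_n\setminus(B_1\cup\dots\cup B_n)$.

For each $t$ there are at most $2^{n+1}/(n^3t)$ programs. So the stage makes at most $2^{n-2}$ queries, and $|X_n|\le2^{n+2}/n^3$. For every choice of labels this is an $(s,b)$-construction with $b(n)=n$. Hence \Hard\ is true with probability one. As in Theorem \ref{thr:main}, $L_n$ has density at least $2^{-s(n)-2}$ for all large $n$. The sampler picks a uniform $z\in\BT^n$ and, if $z\in L$, reads $u_n$ from the oracle.

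The bound on $\pK^q$ is an instance of the coding theorem of \cite{LOZ22}. Directly, the random tape specifies a uniform affine map from $\BT^{s(n)+4}$ to $\BT^n$. Its values are pairwise independent, so by Chebyshev's inequality one of them lies in $L_n$ with probability at least $3/4$. The program stores $n$ and a preimage of that value.

No string of $B_n$ ever enters $L$, so the runs of stage $n$ are correct for the final oracle. The first $n$ stages use only the labels $u_1,\dots,u_{n-1}$. Thus $u_n$ is independent of $X_n$, and $\Pr[u_n\in X_n]\le4/n^3$. With probability one, for all large $n$ and all powers of two $t\le2^{s(n)}$,
$$\K^t(u_n)>n-\log t-3\log n.$$
This range of $t$ eventually exceeds every polynomial. The bound on $\rK^p$ now follows from (\ref{eq:derand}).\qed

\section{The EL Theorem without Crypto}

\begin{thr}
There is an oracle under which $\EXP=\NP$ and $\EL(1)$ holds. Moreover, for all large $T$ and integers $1\le\sigma\le T$, a polynomial time generator with seed length $\sigma+5\log T+O(1)$ hits every test of size $T$ that accepts at least a $2^{-\sigma}$ fraction of its inputs.
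\end{thr}

\prf Let $Z$ be the set of programs $v$ that print 1 within $2^{\|v\|}$ steps without reading random bits. By padding, every language in $\EXP$ reduces to $Z$ in polynomial time. Take $s(n)=b(n)=\lceil n/2\rceil$.

If $n$ is not a multiple of 8, put $L_n=B_n=\emptyset$. Stage $n=8k$ runs every $v\in\BT^k$ for $2^k$ steps. Queries at strings of length at least $n$ are answered no, and those strings form $B_n$. All other queries are answered truthfully. Let $L_n$ consist of the strings $vw\in S_n\setminus(B_1\cup\dots\cup B_n)$ for which $\|v\|=k$ and the run of $v$ printed 1 without reading random bits.

The stage makes at most $4^k\le2^{b(n)}$ queries, each of length at most $2^k\le2^{s(n)}$. So this is an $(s,b)$-construction. Since $b(\nu(\sigma))\le\sigma$, Lemma \ref{lmm:hit} gives the generator and Corollary \ref{cor:upper} gives $\EL(1)$.

No string of $B_n$ enters $L$, so the runs are correct for the final oracle. The set $B_1\cup\dots\cup B_n$ has at most $2\cdot4^k$ elements and is independent of $S_n$. Each $v$ therefore has at least $2^{7k-1}$ extensions $vw$ outside it. The probability that none of them is in $S$ is at most $\exp(-2^{3k-1})$. With probability one, for all large $k$ and all $v\in\BT^k$,
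$$v\in Z\iff vw\in L\textrm{ for some }w\in\BT^{7k}.$$
Hence $Z\in\NP$ and $\EXP=\NP$. In particular, every language in $\mathbf{DTIME}(2^{O(n)})$ has polynomial size nondeterministic circuits. So \Crypto\ and the assumption of \cite{AIKS16} are both false.\qed

\end{document}
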